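# On the Probability of Swarm Stability of Oscillatory Descriptor Compartmental Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the probability $p$ that a descriptor compartmental network with $m$ vertices is swarm stable when the weight of every ordered pair of vertices carries an independent error of size $\sigma$. For undamped oscillatory compartments, $p$ is the probability that the Laplacian matrix has a real spectrum. For the complete graph with Gaussian errors, we prove that $\log p=-\frac12m^{3/2}+\frac14m\log m+O(m)$ for every $\sigma>0$. For sub-Gaussian errors whose log-density has second derivative bounded below, we prove $p\ge\exp(-Cm^{3/2})$ for every undirected nominal topology. An upper bound of the same order holds when the reduced nominal Laplacian is within Frobenius distance $O(\sigma m^{5/4})$ of a scalar matrix. For the complete graph with small errors, we also determine, up to constants, the damping that restores stability and the exponent of $p$ below this threshold.

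## 1. Introduction

The compartments of a compartmental network exchange substance or information along weighted arcs, and the network is swarm stable if their states remain close together. Cai and Khan [1] characterized this property for descriptor networks by matching the finite eigenvalues of a compartment with the Laplacian spectrum. For an example with purely imaginary finite eigenvalues, they remarked that stability has probability nearly one under uncertain weights, because undiagonalizable Laplacians are exceptional [1, Remark 5]. They proposed the robustness of swarm stability for further study.

Such compartments, however, also need the Laplacian spectrum to be real. Agaev and Chebotarev [2] studied this condition for digraphs with ring structure. Yu *et al.* [3] gave sufficient topological conditions for it and related it to damping and delay tolerance. For random weights, Timm [4] investigated the fraction of real eigenvalues, and Bordenave *et al.* [5] found the limiting spectral distribution.

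The probability of an entirely real spectrum is known for certain orthogonally invariant ensembles. Edelman [6] proved that it equals $2^{-N(N-1)/4}$ for an $N\times N$ matrix with independent standard Gaussian entries. Forrester and Nagao [7] extended the formula to the elliptic ensemble. Further large deviations for these ensembles were obtained in [8-10], and confinement of their spectra to a strip was recently treated in [11]. These works use an explicit joint density of the eigenvalues, which is not available for a random Laplacian. To our knowledge, the decay rate in that case has not been determined before.

This paper determines it, and makes three contributions.

1) For undamped compartments and a class of smooth sub-Gaussian errors, the exponent has order at most $m^{3/2}$ for every undirected nominal topology. This order is attained whenever the reduced nominal Laplacian is close enough to a scalar matrix (Proposition 1).
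2) For undamped compartments on the complete graph with Gaussian errors, the first two terms of the exponent are found exactly (Proposition 2). Although the Laplacian is almost surely diagonalizable, the probability of stability is $\exp(-(\frac12+o(1))m^{3/2})$, however small the errors are.
3) For the complete graph with $\sigma\le cm^{-3/4}$, the damping $\gamma$ needed for likely stability has order $\sigma/\sqrt m$. Below this threshold, the exponent has order $\min\{m^{3/2},\sigma^2/\gamma^2\}$ (Proposition 3).

The main tools are two inequalities, Lemmas 5 and 6, which move eigenvalues onto and off the real axis without requiring any invariance of the distribution.

Section 2 sets up the model. Section 3 proves the estimates, Section 4 gives three examples, and Section 5 concludes.

## 2. Problem Description and Preliminaries

### 2.1. Swarm Stability

Consider the network

$$E\dot x_i=F\sum_{j=1}^m w_{ij}(x_j-x_i)\qquad(i=1,\dots,m),\tag{1}$$

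where $x_i\in\mathbb R^n$, $E,F\in\mathbb R^{n\times n}$, and $E$ may be singular. Its Laplacian is $L=\mathrm{diag}(W\mathbf 1)-W$, with $W=[w_{ij}]$. Let $N=m-1$, and let the columns of $V\in\mathbb R^{m\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. The *reduced Laplacian* $\hat L=V^TLV$ has the spectrum of $L$ with one zero removed.

*Definition 1* (Swarm Stability) [1]: Network (1) is *swarm stable* if for each $\varepsilon>0$ there is $\delta>0$ such that every continuously differentiable solution with $\max_{i,j}\|x_i(0)-x_j(0)\|<\delta$ satisfies $\max_{i,j}\|x_i(t)-x_j(t)\|<\varepsilon$ for $t\ge0$. It achieves *consensus* if these differences also tend to zero.

*Assumption 1:* The pencil $(E,F)$ is regular. Its finite eigenvalues, the roots $\mu$ of $\det(\mu E-F)$, are nonzero and semisimple and satisfy $\mathrm{Re}\,\mu\ge0$. At least one is not real.

*Definition 2* (Damping): The *damping* $\gamma$ is the minimum of $\mathrm{Re}\,\mu/|\mathrm{Im}\,\mu|$ over the non-real finite eigenvalues. The compartments are *undamped* if all finite eigenvalues are purely imaginary.

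We use the following form of the criteria in [1].

*Lemma 1:* Let $\hat L$ be invertible and diagonalizable. Then (1) is swarm stable iff $\mathrm{Re}(\lambda\mu)\ge0$ for all eigenvalues $\lambda$ of $\hat L$ and all finite eigenvalues $\mu$. It achieves consensus iff all these inequalities are strict.

*Proof:* The standard decomposition of $(E,F)$ splits (1) into $\dot u=-(L\otimes F_1)u$ and $(I\otimes E_2)\dot v=-(L\otimes I)v$. Here $E_2$ is nilpotent, and $F_1$ is diagonalizable with eigenvalues $\mu$. The differences between vertices are measured by $(V^T\otimes I)u$ and $(V^T\otimes I)v$. Since $V^TL=\hat LV^T$, these obey the same equations with $\hat L$ in place of $L$.

The second vector vanishes because $\hat L$ is invertible and $E_2$ is nilpotent. The first has an arbitrary initial value and a diagonalizable system matrix with eigenvalues $-\lambda\mu$. □

### 2.2. Networks with uncertain weights

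Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

*Definition 3* (Smoothness): A positive function $f$ on a Euclidean space is *$K$-smooth* if $\log f(x)+K\|x\|^2/2$ is convex.

By Hölder's inequality, mixtures of $K$-smooth functions are $K$-smooth. By Jensen's inequality, every bounded random vector $\xi$ with mean zero satisfies

$$\log f(x)\le\mathbb E\log f(x+\xi)+\tfrac K2\mathbb E\|\xi\|^2.\tag{2}$$

In particular, for a fixed $\xi$,

$$f(x)^2\le f(x+\xi)f(x-\xi)\,e^{K\|\xi\|^2}.\tag{3}$$

If $Z$ has density $f$, then (3) and the Cauchy–Schwarz inequality give, for every measurable set $\mathcal G$,

$$\Pr(Z+\xi\in\mathcal G)^2\le e^{K\|\xi\|^2}\Pr(Z\in\mathcal G).\tag{4}$$

*Assumption 2:* The weights are $W=W^0+\sigma g$, where $W^0$ is a deterministic nominal topology with Laplacian $L^0$, and $\sigma>0$. The entries $g_{ij}$ are independent and identically distributed, with mean 0 and variance 1. For some $K\ge1$, their density is $K$-smooth and $\mathbb Ee^{sg_{ij}}\le e^{Ks^2/2}$ for all real $s$.

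After normalization, the sum of any bounded variable and an independent Gaussian variable is an admissible error. Weights may become negative, which Lemma 1 permits; Proposition 3 also treats conditioning on positive weights. The *complete topology* is $w^0_{ij}=1$.

Both assumptions are in force from now on. Let $p$ be the probability that (1) is swarm stable. Put $d=g\mathbf 1$, $S=\sigma^{-1}V^TL^0V$, and

$$M=\sigma^{-1}\hat L=S+V^T\mathrm{diag}(d)V-V^TgV.\tag{5}$$

Let $\mathcal R_h$ be the set of real matrices whose eigenvalues all satisfy $|\mathrm{Im}\,\lambda|\le h$. Let $M^\circ=M-N^{-1}(\mathrm{tr}M)I$. The positive constants $c,C$ depend only on $K$ and may change from line to line.

*Lemma 2:* The matrix (5) has a $K$-smooth density on $\mathbb R^{N\times N}$. For undamped compartments, $p=\Pr(M\in\mathcal R_0)$.

*Proof:* Decompose $g=VYV^T+g^\perp$ orthogonally, with $Y=V^TgV$. Then $d=g^\perp\mathbf 1$. Given $g^\perp$, the matrix $M$ is a translate of $-Y$, whose conditional density is $K$-smooth. The density of $M$ is a mixture of such densities. Hence Lemma 1 applies almost surely. For a conjugate pair of imaginary $\mu$, its condition says that $\lambda$ is real. □

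## 3. Probability of Swarm Stability

The following heuristic explains the exponent. Spreading the degrees $d_i$ over an interval of length $\ell$ has probability about $\exp(-\ell^2)$. The imaginary parts of the eigenvalues then have size $m/\ell$, and removing them costs a further factor of about $\exp(-m\cdot m^2/\ell^2)$. The two costs balance at $\ell=m^{3/4}$. Several lemmas are needed to prove this. In Lemmas 3-6, $M$ is any random $N\times N$ matrix with a $K$-smooth density $f$, and $N\ge2$.

For $1\le j\le N/2$, a *$j$-flag* of $M$ is a chain of real invariant subspaces of dimensions $2,4,\dots,2j$. It gives a representation

$$M=O(B+T)O^T,$$

where $O$ is orthogonal and $B+T$ is block upper triangular. The diagonal blocks are $B_1,\dots,B_j$ of order 2 and a last, possibly empty, block $B_0$. The matrix $B$ consists of $B_1,\dots,B_j$, and $T$ contains all other entries. Let $J$ be the product of $|\lambda-\lambda'|$ over unordered pairs of eigenvalues from different diagonal blocks. The next lemma is the standard real Schur change of variables, as used in [6].

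*Lemma 3:* There is a measure $\nu$ on the pairs $(O,T)$ with the following property. If a set $\mathcal A$ of triples $(O,T,B)$ is defined by conditions on the spectra of the diagonal blocks, then $\int_{\mathcal A}fJ\,dB\,d\nu$ is the expected number of $j$-flags of $M$ satisfying these conditions. Almost surely, $M$ has at most $N^{2j}$ flags in all.

*Proof:* Apply the area formula to the map that sends a flag, together with a matrix preserving it, to that matrix. With $\Omega=O^TdO$, we have $O^T(dM)O=[\Omega,B+T]+d(B+T)$. The strictly block lower part is triangular in the lower blocks of $\Omega$, with diagonal maps $\Omega_{ab}\mapsto\Omega_{ab}B_b-B_a\Omega_{ab}$. The product of their absolute determinants is $J$. Finally, when the spectrum is simple, a flag is determined by the eigenvalues assigned to $B_1,\dots,B_j$. □

We call $\int_{\mathcal A}fJ$ the *mass* of $\mathcal A$, and write $f(B)$ and $J(B)$ when $O,T$ are fixed. Parametrize each block by

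$$B_a=x_aI+r_a\begin{bmatrix}\cos\theta_a&\sin\theta_a\\ \sin\theta_a&-\cos\theta_a\end{bmatrix}+k_a\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad r_a\ge0.\tag{6}$$

The volume element is proportional to $r_a\,dx_a\,dr_a\,d\theta_a\,dk_a$. The eigenvalues are $x_a\pm\sqrt{\omega_a}$, where $\omega_a=r_a^2-k_a^2$. With $\delta=x_a-x_b$, two such blocks contribute to $J$ the factor

$$\left|\delta^4-2\delta^2(\omega_a+\omega_b)+(\omega_a-\omega_b)^2\right|.\tag{7}$$

If $\omega_a=-y_a^2$ and $\omega_b=-y_b^2$, this equals $(\delta^2+(y_a-y_b)^2)(\delta^2+(y_a+y_b)^2)$. The block $B_a$ and an eigenvalue $\lambda$ of $B_0$ contribute

$$|(\lambda-x_a)^2-\omega_a|.\tag{8}$$

*Lemma 4* (Raising Eigenvalues): Let $y_a>0$ satisfy $y_a^2\ge-\omega_a$. Let $B'$ be obtained by replacing each $k_a$ with $k_a'=\pm\sqrt{r_a^2+y_a^2}$, so that the eigenvalues become $x_a\pm\mathrm iy_a$. For some choice of the signs,

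$$f(B')\ge f(B)\exp\Big(-K\sum_a(y_a^2+\omega_a)\Big).$$

*Proof:* Since $|k_a|\le|k_a'|$, the signs can be chosen at random so that $\mathbb Ek_a'=k_a$. Then $\mathbb E\|B'-B\|^2=2\sum_a(y_a^2+\omega_a)$, and (2) applies. □

*Lemma 5* (Crowded Spectra): Let $C_0=10^5$, and let $t>0$ satisfy $1\le Kt^2\le N/C_0$. Then

$$\Pr\Big(M\in\mathcal R_t,\ \|M^\circ\|\le\frac{N^{3/2}}{C_0Kt}\Big)\le N^{N+1}e^{-KNt^2}.$$

*Proof:* Put $\ell=N/(C_0Kt)\ge t$, and suppose that the event occurs. By Schur's inequality, at least $3N/4$ eigenvalues lie within $2\ell$ of the mean eigenvalue. Tile the real line with windows of length $t$, so that their real parts are covered by $q\le5\ell/t\le N/8$ windows.

Pair each non-real eigenvalue with its conjugate. In every window, pair the real eigenvalues with each other, leaving at most one. Use the pairs as blocks, and put the leftover eigenvalues in $B_0$. The $q$ windows contain $j_0\ge N/4\ge2q$ blocks. Thus the number of pairs of blocks sharing a window is at least

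$$\frac12\Big(\frac{j_0^2}q-j_0\Big)\ge\frac{N^2}{64q}\ge300KNt^2.$$

So, for some $j$, the matrix has a $j$-flag in the set $\mathcal A_j$ defined by three conditions: all $|\omega_a|\le t^2$; $B_0$ has a real spectrum; and at least $300KNt^2$ pairs $a<b$ satisfy $|x_a-x_b|\le t$. It suffices to bound the mass of $\mathcal A_j$ by $N^Ne^{-KNt^2}$.

Take a point of $\mathcal A_j$, and form $B'$ with independent heights $y_a$ uniform on $[10t,20t]$. No factor (8) decreases. The old factor (7) is at most $(\delta^2+2t^2)^2$. We have

$$\mathbb E\log(y_a-y_b)^2=\log(100t^2)-3\ge\log(4t^2).$$

Since $u\mapsto\log(\delta^2+e^u)$ is convex, the expected logarithm of the new factor (7) is at least $2\log(\delta^2+4t^2)$. The expected gain in the logarithm is therefore nonnegative, and it is at least $2\log(5/3)>1$ when $|\delta|\le t$. Hence $\mathbb EJ(B')\ge e^{300KNt^2}J(B)$.

The loss in Lemma 4 has exponent at most $401Kjt^2\le201KNt^2$. The density of $|k_a'|$ is at most $\sqrt{r_a^2+400t^2}/(100t^2)$. Consequently,

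$$e^{KNt^2}f(B)J(B)\le\mathbb E\sum_{\text{signs}}f(B')J(B')\le\prod_a\frac{\sqrt{r_a^2+400t^2}}{100t^2}\int_{\mathbb R^j}fJ\,dk,$$

where all coordinates other than $k=(k_a)$ are fixed. The right side does not depend on the original $k$.

The set of $k_a$ with $|\omega_a|\le t^2$ has length at most $4t^2/\sqrt{r_a^2+t^2}$. Its product with the $a$th factor above is less than 1. Integrating over $k$, and then over the other coordinates, shows that $\mathcal A_j$ carries at most a fraction $e^{-KNt^2}$ of the total mass. By Lemma 3, the total mass is at most $N^N$. □

The next lemma works in the opposite direction. For $h\ge0$, define

$$Y_h(M)=\sum_{\lambda:\ \mathrm{Im}\,\lambda>h}\big(K(\mathrm{Im}\,\lambda)^2+\log N\big).$$

*Lemma 6* (Lowering Eigenvalues): If $A\ge\log N$ and $\Pr(Y_h(M)\le A)\ge e^{-A}$, then $\Pr(M\in\mathcal R_h)\ge e^{-CA}$, with an absolute constant $C$.

*Proof:* For some $j$, there is probability at least $e^{-2A}$ that $Y_h\le A$ and exactly $j$ eigenvalues have imaginary part above $h$. We may assume $j\ge1$. Note that $4^j\le N^{2j}\le e^{2A}$.

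Let $\mathcal A$ be the set where $\omega_a=-y_a^2$ with $y_a>h$, $K\sum y_a^2\le A$, and $B_0\in\mathcal R_h$. Its mass is at least $e^{-2A}$, and the total mass is at most $e^{2A}$. We discard the null set where $J$ or some $r_a$ vanishes.

Let $J_\tau$ be the value of $J$ after each $\omega_a$ is multiplied by the real number $\tau$. By (7) and (8),

$$J_\tau/J=\prod_s|1+(\tau-1)s|,$$

where $s$ runs over the numbers

$$\frac{(y_a\pm y_b)^2}{(x_a-x_b)^2+(y_a\pm y_b)^2}\quad(a<b),\qquad \frac{y_a^2}{(\lambda-x_a)^2+y_a^2}\quad(\lambda\text{ an eigenvalue of }B_0).$$

Put $Q=\sum_s\min\{1,|s|\}$. We first show that $Q\le15A$ on a substantial part of $\mathcal A$.

Each $s$ satisfies $|1+3s|^2\ge1+3|s|$. This is clear for the first kind. For the second kind, write $1/s=z=1+\zeta^2$, where $|\mathrm{Im}\,\zeta|\le1$. Then $\mathrm{Re}\,z\ge(\mathrm{Re}\,\zeta)^2$ and $|\mathrm{Im}\,z|\le2|\mathrm{Re}\,\zeta|\le1+\mathrm{Re}\,z$. Thus $|z|\le1+2\,\mathrm{Re}\,z$, which gives $|z+3|^2\ge|z|^2+3|z|$, as required. Since $1+3x\ge4^x$ on $[0,1]$, we obtain $J_4\ge2^QJ$.

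Apply Lemma 4 with heights $2y_a$, losing at most a factor $e^{3A}$ in $f$. For fixed old and new signs, the map $|k_a|\mapsto\sqrt{4k_a^2-3r_a^2}$ is injective and has derivative at least 1. Summing over the signs gives

$$\int_{\mathcal A}2^QfJ\le4^je^{3A}e^{2A}\le e^{7A}.$$

The part of $\mathcal A$ with $Q>15A$ therefore has mass at most $e^{-3A}$. Its complement $\mathcal A'$ in $\mathcal A$ has mass at least $e^{-2A}/2$.

We now move the eigenvalues to the real axis. Put $u_a=|k_a|+r_a$ and $v_a=|k_a|-r_a$, so that $u_av_a=y_a^2$ and $0<v_a\le y_a$. Define $B(\tau)$ by (6), with $r_a$ and $k_a$ replaced by

$$\tfrac12(u_a-\tau v_a)\quad\text{and}\quad\tfrac12\,\mathrm{sgn}(k_a)(u_a+\tau v_a).$$

The first number is allowed to be negative. Then $B(\tau)$ is affine in $\tau$, $B(1)=B$, and $\omega_a$ is multiplied by $\tau$. In particular, the resulting matrix belongs to $\mathcal R_h$ when $\tau<0$. Moreover, $\|B(\tau)-B\|^2=(\tau-1)^2\sum v_a^2$. By (3),

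$$f(B)^2\le e^{9A}f(B(\tau))\,f(B(2-\tau))\qquad(-2\le\tau\le-1).\tag{9}$$

For $|\tau|\ge1$, the map $B\mapsto B(\tau)$ is at most $4^j$-to-one, since two signs per block determine the preimage. Its Jacobian is

$$\prod_a\frac{|\tau|\,|u_a-\tau v_a|}{u_a-v_a}\ \ge\ D_\tau:=\prod_a|1-\tau v_a/u_a|.$$

Put $\Phi_\tau=f(B(\tau))J_\tau D_\tau$. For $-2\le\tau\le-1$, a change of variables and Lemma 3 give

$$\int_{\mathcal A}\Phi_\tau\le e^{4A}\Pr(M\in\mathcal R_h),\qquad\int_{\mathcal A}\Phi_{2-\tau}\le e^{4A}.\tag{10}$$

For every unit interval $I\subset[-4,4]$ and every complex $s$,

$$\int_I\log|1+\eta s|\,d\eta\ge-32\min\{1,|s|\}.$$

Indeed, if $|s|\le1/8$, the integrand is at least $-8|s|$. Otherwise, the integral is at least $\log|s|-1-\log2>-4$. Hence, on $\mathcal A'$,

$$\int_{-2}^{-1}\log\frac{J_\tau D_\tau J_{2-\tau}D_{2-\tau}}{J^2}\,d\tau\ge-64(Q+j)\ge-CA.$$

Together with (9) and Jensen's inequality, this yields

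$$fJ\le e^{CA}\int_{-2}^{-1}(\Phi_\tau\Phi_{2-\tau})^{1/2}\,d\tau.$$

Integrate over $\mathcal A'$, and use the Cauchy–Schwarz inequality and (10). The result is $e^{-2A}/2\le e^{CA}\Pr(M\in\mathcal R_h)^{1/2}$. □

We return to the matrix (5). The hypothesis of Lemma 6 will be obtained by spreading the degrees.

*Lemma 7* [12, Corollary 2.4]: Let $H_0$ be a symmetric $m\times m$ matrix, and let $d^*$ be uniform on $[-\ell,\ell]^m$. The probability that $H_0+\mathrm{diag}(d^*)$ has at least $\kappa$ eigenvalues in a given interval of length $t$ is at most $(mt/(2\ell))^\kappa/\kappa!$.

The next proof controls outlying eigenvalues through the second moment of the characteristic polynomial, an idea taken from [13, 14].

*Lemma 8* (Spreading Degrees): Let $W^0$ be symmetric, let $m$ be sufficiently large, and let $m^{1/4}\le t\le m^{1/2}$. With probability at least $\exp(-Cm^2/t^2)$, the eigenvalues of $M$ satisfy

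$$\sum_\lambda(\mathrm{Im}\,\lambda-t)_+\le2m/t.\tag{11}$$

*Proof:* Let $\ell=200m/t$, and let $d^*$ be uniform on $[-\ell,\ell]^m$ and independent of $g$. Put

$$S^*=S+V^T\mathrm{diag}(d^*)V,\qquad M^*=S^*-V^TgV.$$

Tile the real line with windows of length $t$, and let $\kappa=\lfloor t^2/12\rfloor$. By Lemma 7, a given window contains at least $\kappa$ eigenvalues of $L^0/\sigma+\mathrm{diag}(d^*)$ with probability at most $2^{-\kappa}$. Only windows within distance $\ell$ of the spectrum of $L^0/\sigma$ can be occupied, and there are at most $m^3$ of them. By interlacing, with probability tending to one, every window contains at most $\kappa$ eigenvalues of $S^*$.

Fix such a $d^*$. For real $u$, put $z=u+\mathrm it$ and $X=V(zI-S^*)^{-1}V^T$. Then $q(u)=\|X\|^2$ satisfies

$$q(u)\le\frac\kappa{t^2}\Big(1+2\sum_{i\ge0}\frac1{1+i^2}\Big)\le\frac12,\qquad\int_{\mathbb R}q(u)\,du=\frac{\pi N}t.$$

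We have $\det(zI-M^*)/\det(zI-S^*)=\det(I+Xg)$. Distinct minors of $g$ are orthogonal in $L^2$, and a minor of order $i$ has second moment $i!$. Let $e_i$ be the $i$th elementary symmetric function of the squared singular values of $X$. The Cauchy–Binet formula gives

$$\mathbb E|\det(I+Xg)|^2=\sum_i i!\,e_i\le\sum_{i\ge0}q(u)^i.$$

Thus $\psi(u)=\log|\det(I+Xg)|$ has expectation at most $q(u)$.

For complex $\zeta$, we have $\int_0^\infty\log|1-\zeta^2/u^2|\,du=\pi|\mathrm{Im}\,\zeta|$, and the integral of the absolute value is at most $C|\zeta|$. Apply this with $\zeta=\lambda-\mathrm it$ to the eigenvalues of both $M^*$ and $S^*$. Summing over the eigenvalues of $M^*$, we get

$$\int_0^\infty\big(\psi(u)+\psi(-u)\big)du=\pi\sum_\lambda\big(|\mathrm{Im}\,\lambda-t|-t\big)=2\pi\sum_\lambda(\mathrm{Im}\,\lambda-t)_+.$$

By Fubini's theorem and Markov's inequality, $M^*$ satisfies (11) with probability at least $3/4$.

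It remains to pass from $M^*$ to $M$. Let $\mathcal G$ be the set of error matrices for which (5) satisfies (11), and put $v=d^*-d$. Replacing $g$ by $g+v\mathbf 1^T/m$ turns $M$ into $M^*$. Since $\mathbb E\|d\|^2=m^2$ and $\ell\sqrt m\ge200m$, there is probability at least $1/2$ that

$$g+v\mathbf 1^T/m\in\mathcal G\quad\text{and}\quad\|v\|\le2\ell\sqrt m.$$

Given $g$, the density of $v$ is at most $(2\ell)^{-m}$. The ball of radius $2\ell\sqrt m$ has volume at most $(10\ell)^m$. Hence some deterministic $v$ in this ball satisfies $\Pr(g+v\mathbf 1^T/m\in\mathcal G)\ge5^{-m}/2$. This shift has norm at most $2\ell$, so (4) gives

$$\Pr(g\in\mathcal G)\ge\tfrac14\,25^{-m}e^{-4K\ell^2}\ge e^{-Cm^2/t^2}.\qquad\square$$

*Proposition 1:* Let the compartments be undamped.

1) For all sufficiently large $m$, every undirected nominal topology, and every $\sigma>0$,
$$p\ge\exp(-Cm^{3/2}).$$

2) Fix $\rho\ge1$. For $m\ge m_0(K,\rho)$ and every nominal topology, directed or not, with $\|(V^TL^0V)^\circ\|\le\rho\sigma m^{5/4}$,
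$$p\le\exp(-cm^{3/2}/\rho^2).$$

In particular, for the complete topology, $-\log p$ has exact order $m^{3/2}$ for every $\sigma>0$.

*Proof:* For 1), take $t=m^{1/4}$ in Lemma 8. On the event (11),

$$\sum_{\mathrm{Im}\,\lambda>0}(\mathrm{Im}\,\lambda)^2\le2Nt^2+2(2m/t)^2\le10m^{3/2}.$$

Thus $Y_0\le Cm^{3/2}$ with probability at least $\exp(-Cm^{3/2})$. Lemmas 6 and 2 give the claim.

For 2), let $m^{1/5}\le t\le c_1\sqrt m$, and suppose that $\|S^\circ\|\le c_1m^{3/2}/t$. Put $R=N^{3/2}/(3C_0Kt)$. If $c_1=c_1(K)$ is small enough, then Lemma 5 applies, $R\ge\|S^\circ\|$, and $R^2\ge4Km^2$.

Assumption 2 implies $\mathbb Ee^{g_{ij}^2/(4K)}\le\sqrt2$ and $\mathbb Ee^{d_i^2/(4Km)}\le\sqrt2$. By independence,

$$\Pr(\|d\|>R)\le2^{m/2}e^{-R^2/(4Km)},\qquad\Pr(\|g\|>R)\le2^{m^2/2}e^{-R^2/(4K)}.\tag{12}$$

Both bounds are at most $e^{-R^2/(8Km)}$. Since $\|M^\circ\|\le\|S^\circ\|+\|d\|+\|g\|$, Lemma 5 gives, for large $m$,

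$$\Pr(M\in\mathcal R_t)\le e^{-cmt^2}+2e^{-cm^2/t^2}.\tag{13}$$

Taking $t=c_1m^{1/4}/\rho$ proves 2). For the complete topology, $V^TL^0V=mI$, so both parts apply. □

The same lemmas extend the order of Edelman's exponent beyond Gaussian entries.

*Corollary 1:* An $N\times N$ matrix $Z$ with independent entries distributed as in Assumption 2 has a real spectrum with probability between $e^{-CN^2}$ and $e^{-cN^2}$, for all large $N$.

*Proof:* For the upper bound, use Lemma 5 with $t=c\sqrt N$ and the second estimate in (12). For the lower bound, $\sum|\lambda|^2\le\|Z\|^2\le2N^2$ with probability at least $1/2$, so Lemma 6 applies with $h=0$ and $A=CN^2$. □

For Gaussian errors, the exponent can be computed. Let $H$ be a matrix from the Gaussian orthogonal ensemble (GOE), that is, a symmetric $N\times N$ matrix with density proportional to $e^{-\|H\|^2/4}$. Two further lemmas are needed.

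*Lemma 9* [15, 16]: 1) The joint density of the unordered eigenvalues of $H$ is at most $(C/\sqrt N)^N$.

2) With probability tending to one, the eigenvalues of $H/\sqrt N$ lie in $[-3,3]$, take both signs, and have consecutive gaps at most $N^{-1/2}$.

*Proof:* The function $e^{-\|x\|^2/2}\prod_{i<j}|x_i-x_j|$ has maximum $(2e)^{-N(N-1)/4}\prod_{i\le N}i^{i/2}$ and integral $(2\pi)^{N/2}\prod_{i\le N}\big(\Gamma(1+i/2)/\Gamma(3/2)\big)$ [15]. Stirling's formula gives 1).

By [16], for each $\varepsilon>0$, with probability tending to one, all eigenvalues of $H/\sqrt N$ are within $N^{-2/3+\varepsilon}$ of the corresponding quantiles of the semicircle law on $[-2,2]$. Consecutive quantiles differ by $O(N^{-2/3})$, which gives 2). □

For a symmetric matrix $X$ with simple spectrum, let $\pi_X$ be the orthogonal projection onto the matrices that are diagonal in its eigenbasis.

*Lemma 10:* Let $Z$ have independent standard Gaussian entries. For a symmetric matrix $U$, put $P(U)=\Pr(U+Z\in\mathcal R_0)$. Then

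$$P(U)=2^{N/2}\,\mathbb E\exp\big(-\tfrac14\|\pi_{U+H}H\|^2\big).\tag{14}$$

*Proof:* Write a matrix with simple real spectrum as $O(\Lambda+T)O^T$, with $\Lambda$ diagonal and increasing, and $T$ strictly upper triangular. Put $X=O\Lambda O^T$. The computation in Lemma 3, with blocks of order 1, shows that both decompositions have Jacobian $\prod_{i<j}(\lambda_j-\lambda_i)$. So Lebesgue measure on $\mathcal R_0$ is $dT\prod_{i\le j}dX_{ij}$.

Put $H=X-U$. Integrating the density of $U+Z$ over $T$ leaves

$$(2\pi)^{-N(N+1)/4}\exp\Big(-\frac12\sum_{i\ge j}(O^THO)_{ij}^2\Big).$$

The exponent equals $-\frac14\|H\|^2-\frac14\|\pi_XH\|^2$. The normalizing integral of the GOE is $2^{N/2}(2\pi)^{N(N+1)/4}$, and (14) follows. □

*Remark 1:* At $U=0$, identity (14) reduces to Edelman's formula $2^{-N(N-1)/4}$.

*Proposition 2:* For undamped compartments, the complete topology, and Gaussian errors,

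$$\log p=-\tfrac12m^{3/2}+\tfrac14m\log m+O(m),$$

uniformly in $\sigma>0$.

*Proof:* In (5), $S$ is scalar, $d$ is Gaussian with covariance $mI$, and $V^TgV$ is a standard Gaussian matrix independent of $d$. Thus $p=\mathbb EP(U_d)$, where $U_d=V^T\mathrm{diag}(d)V$. Direct expansion gives

$$(1-2/m)\|d\|^2\le\|U_d\|^2\le\|d\|^2.\tag{15}$$

Set $\alpha=m^{-1/2}$ and $\beta=1+2\alpha-\alpha^2$. For $X=U+H$, we have $\pi_XX=X$, and completing squares gives

$$\|H\|^2+\|\pi_XH\|^2=\beta\Big\|H+\frac{\alpha(1-\alpha)}\beta U\Big\|^2-\frac{2\alpha^2}\beta\|U\|^2+\|\pi_X(H-\alpha X)\|^2.$$

Substitute $H=-\alpha(1-\alpha)U/\beta+\beta^{-1/2}H_0$ in the integral (14). This yields

$$P(U)=a_m\exp\Big(\frac{\|U\|^2}{2m\beta}\Big)\,\Xi(U),\qquad\Xi(U)=\mathbb E\exp\big(-\tfrac14\|\pi_XY\|^2\big)\le1,\tag{16}$$

where $a_m=2^{N/2}\beta^{-N(N+1)/4}$, $H_0$ is a GOE matrix, and

$$X=\frac{1+\alpha}\beta U+\frac1{\sqrt\beta}H_0,\qquad Y=-\frac{2\alpha}\beta U+\frac{1-\alpha}{\sqrt\beta}H_0.$$

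We have $\log a_m=-\frac12m^{3/2}+O(m)$. By (15) and (16),

$$p\le a_m\,\mathbb Ee^{\|d\|^2/(2m\beta)}=a_m(1-1/\beta)^{-m/2}=a_m\,m^{m/4}e^{O(m)},$$

which is the upper bound.

For the lower bound, we find many vectors $d$ for which $\Xi(U_d)\ge e^{-Cm}$. First take $U=\sqrt v\,H_1$, where $H_1$ is an independent GOE matrix and

$$v=\frac{\beta(1-\alpha)}{2\alpha(1+\alpha)}\sim\frac{\sqrt m}2.$$

For this choice, $U+Z$ belongs to the elliptic ensemble of [7]. The value of $v$ makes the jointly Gaussian matrices $X$ and $Y$ uncorrelated, and hence independent. Also, $Y$ is distributed as $\sqrt{(1-\alpha)/(1+\alpha)}$ times a GOE matrix. Jensen's inequality gives

$$\mathbb E[-\log\Xi(U)]\le\tfrac14\mathbb E\|\pi_XY\|^2\le N/2.$$

So $\Xi(U)\ge e^{-N}$ with probability at least $1/2$.

The function $\Xi$ depends only on the spectrum. By Lemma 9, there is therefore a set $\mathcal S\subset\mathbb R^N$ of volume at least $e^{-Cm}m^{3m/4}$ with the following properties. Each $s\in\mathcal S$ satisfies $\Xi(\mathrm{diag}\,s)\ge e^{-N}$. Its entries take both signs and are bounded by $Cm^{3/4}$ in absolute value. After sorting, they have gaps at most $Cm^{1/4}$.

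Let $d=(s,d_m)\in\mathcal S\times[0,1]$. The sorted entries $s^\uparrow$ of $s$ and the sorted eigenvalues $s'$ of $U_d$ both interlace the entries of $d$. Thus $\|s^\uparrow-s'\|^2$ is at most the sum of the squared gaps of $d$, which is at most $Cm^{3/4}m^{1/4}=Cm$.

The function $P$ is a mixture of Gaussian functions and is 1-smooth. By (16), $\Xi$ is 2-smooth. Inequality (3) and the bound $\Xi\le1$ give

$$\Xi(U_d)\ge\Xi(\mathrm{diag}\,s)^2\,e^{-2\|s^\uparrow-s'\|^2}\ge e^{-Cm}.$$

Finally, $\|d\|^2\le Cm^{5/2}$ and $1-(1-2/m)/\beta=O(m^{-1/2})$. By (15) and (16),

$$p\ge\int_{\mathcal S\times[0,1]}(2\pi m)^{-m/2}e^{-\|d\|^2/(2m)}P(U_d)\,\mathrm dd\ \ge\ a_m\,m^{-m/2}m^{3m/4}e^{-Cm}.$$

This matches the upper bound. □

We last allow damping, with the convention that $\sigma^2/\gamma^2=\infty$ when $\gamma=0$.

*Proposition 3:* There are $c,C>0$ such that the following holds for the complete topology, all large $m$, and $\sigma\le cm^{-3/4}$.

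1) If $0\le\gamma\le c\sigma/\sqrt m$, then
$$c\min\Big\{m^{3/2},\frac{\sigma^2}{\gamma^2}\Big\}\le-\log p\le C\min\Big\{m^{3/2},\frac{\sigma^2}{\gamma^2}\Big\}.$$

2) If $\gamma\ge C\sigma/\sqrt m$, then $p\ge1-e^{-m}$.

For $\gamma>0$, $p$ is also the probability of consensus. In this range of $\sigma$, these estimates and Proposition 2 remain valid conditionally on all weights being positive.

*Proof:* Let $\mathcal P$ be the event that $|\sigma g_{ij}|\le1/4$ for all $i,j$. Its complement has probability at most $2m^2\exp(-1/(32K\sigma^2))$. For any prescribed $C'$, this is below $\exp(-C'm^{3/2})$ when $c$ is small enough. The complement is thus negligible in all the stated estimates. Since the weights are positive on $\mathcal P$, this also justifies the conditioning.

On $\mathcal P$, the operator norm of $\hat L-mI$ is at most $m/2$. Hence its eigenvalues have real parts in $[-m/2,m/2]$, and those of $\hat L$ have real parts in $[m/2,3m/2]$. The criterion of Lemma 1 becomes $|\mathrm{Im}\,\lambda|\le\gamma\,\mathrm{Re}\,\lambda$. With $h=\gamma m/\sigma$, we have almost surely on $\mathcal P$

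$$M\in\mathcal R_{h/2}\ \Longrightarrow\ \text{swarm stability}\ \Longrightarrow\ M\in\mathcal R_{2h}.$$

The minimum in 1) equals $m^2/\max\{h,m^{1/4}\}^2$. The upper bound on $p$ follows from (13) with $t=2\max\{h,m^{1/4}\}$.

If $h\le4m^{1/4}$, the lower bound on $p$ follows from $\Pr(M\in\mathcal R_0)\ge e^{-Cm^{3/2}}$, proved in Proposition 1. Otherwise, take $t=h/4$. An eigenvalue with $\mathrm{Im}\,\lambda>2t$ satisfies $\mathrm{Im}\,\lambda\le2(\mathrm{Im}\,\lambda-t)$ and $(\mathrm{Im}\,\lambda)^2\ge\log N$. So (11) implies $Y_{2t}\le32Km^2/t^2$. Lemmas 8 and 6 then give $\Pr(M\in\mathcal R_{h/2})\ge e^{-Cm^2/h^2}$.

For 2), the imaginary parts of the eigenvalues of $M$ are bounded by the operator norm of its skew-symmetric part, and hence by that of $g$. This norm is at most $C\sqrt m$ with probability at least $1-e^{-2m}$ [17, Theorem 4.4.5].

Finally, let $\gamma>0$. For each matrix, only finitely many real scalar shifts produce an equality $\mathrm{Re}(\lambda\mu)=0$. Since $\hat L$ has a density, such an equality has probability zero. By Lemma 1, swarm stability almost surely implies consensus. □

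## 4. Examples

The three instances below are worked out analytically. They use the pencil of the critical example in [1],

$$E=\begin{bmatrix}2&2&0\\-1&-2&1\\1&3&-2\end{bmatrix},\qquad F=\begin{bmatrix}1&2&0\\1.125&1&0\\0&0&10\end{bmatrix}.$$

Here $\det(\mu E-F)=20.5\mu^2+12.5$. The finite eigenvalues are $\pm5\mathrm i/\sqrt{41}$, so the compartments are undamped.

In the first instance, take the complete topology on three vertices with Gaussian errors. Write the $2\times2$ matrix $M$ in the form (6). The variables $r\cos\theta$, $r\sin\theta$ and $k$ are independent centered Gaussians with variances $1$, $1$ and $1/2$. For every $\sigma>0$,

$$p=\Pr(r\ge|k|)=\mathbb Ee^{-k^2/2}=\sqrt{2/3}\approx0.816.$$

In the second instance, take any undirected regular graph with unit weights, and let $\sigma\ge m^{-1/4}$. Then $\|(V^TL^0V)^\circ\|\le\|W^0\|\le m\le\sigma m^{5/4}$. By Proposition 1, $-\log p$ has order $m^{3/2}$, whatever the nominal degree.

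In the third instance, take the complete topology with $\sigma=1/m$, and replace $F$ by $F+m^{-\eta}E$. The damping is $\gamma=\sqrt{41}\,m^{-\eta}/5$. By Proposition 3, consensus has probability tending to one for $\eta<3/2$. The order of $-\log p$ is $m^{2\eta-2}$ for $3/2<\eta\le7/4$, and it is $m^{3/2}$ for $\eta\ge7/4$.

*Remark 2:* The stable five-vertex example in [1] has the simple Laplacian spectrum $\{0,1,2,3,4\}$. A simple real spectrum stays real under small real perturbations, so for that fixed topology $p\to1$ as $\sigma\to0$, in agreement with [1, Remark 5]. The first instance and Proposition 2 show that generic diagonalizability alone does not give this conclusion.

## 5. Conclusion

This paper has quantified the robustness of critical swarm stability under independent errors on all weights. For undamped compartments on the complete graph, the probability of stability decays with an exponent of order $m^{3/2}$, whose leading constant is $1/2$ for Gaussian errors. No undirected nominal topology has an exponent of larger order. For the complete graph with small errors, damping of order $\sigma/\sqrt m$ is necessary and sufficient to make stability likely.

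The proofs require an error density that is positive and smooth in the sense of Definition 3. They do not cover uniform or discrete errors, or errors confined to the arcs of a sparse graph. These cases, and the exact constants for non-Gaussian errors and for positive damping, are left for future work.
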